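\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsthm}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\e}{\epsilon}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\begin{frontmatter}

\title{A short proof for fast $k$-submodular maximization subject to a matroid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of a theorem of Niu, Liu, Zhou and Li. Under a matroid constraint of rank $r$ on $n$ elements, their decreasing-threshold algorithm has approximation ratio $\frac12-\e$ for monotone $k$-submodular functions and $\frac13-\e$ for non-monotone ones with $k\ge2$. Its complexity is $O(\frac{n(k\cdot EO+IO)}{\e}\log\frac r\e)$, where $EO$ and $IO$ are the costs of a value query and an independence query. The earlier proof follows the algorithm with a sequence of basis exchanges in an optimal solution. We instead give each element one weight and add two inequalities, one about the function and one about the matroid. The argument starts from the definitions, makes no exchanges, and covers both cases at once.
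\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $E$ be a set of $n$ elements. A function $f:2^E\to\mathbb R$ is \emph{submodular} when $f(P)+f(Q)\ge f(P\cup Q)+f(P\cap Q)$ for all $P,Q\subseteq E$. Suppose now that each chosen element also receives a label from $[k]=\{1,\dots,k\}$. A solution is then a $k$-tuple of disjoint sets or, equivalently, a vector in $(k+1)^E:=\{0,1,\dots,k\}^E$, with $0$ standing for ``not chosen''. A function $f:(k+1)^E\to\mathbb R$ is \emph{$k$-submodular}~\cite{HK} when
\begin{equation}\label{def}
f(\bp)+f(\bq)\ge f(\bp\sqcup\bq)+f(\bp\sqcap\bq)\qquad\text{for all }\bp,\bq\in(k+1)^E.
\end{equation}
The meet $\bp\sqcap\bq$ keeps the labels on which $\bp$ and $\bq$ agree. The join $\bp\sqcup\bq$ keeps these, and also the label of each element chosen by exactly one of the two vectors. All other coordinates are $0$.

For unconstrained maximization, Ward and \v{Z}ivn\'y~\cite{WZ} showed that a greedy algorithm has ratio $\frac12$ if $f$ is monotone and $\frac13$ if $k\ge2$. Iwata et al.~\cite{ITY} improved both ratios by randomization. These proofs turn an optimal solution into the output one coordinate at a time, as Buchbinder et al.~\cite{BFNS} did for submodular functions.

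For monotone functions under a total size constraint, Ohsaka and Yoshida~\cite{OY} obtained the ratio $\frac12$. Nie et al.~\cite{Nie} reached $\frac12-\e$ with nearly linearly many queries, using the decreasing thresholds of Badanidiyuru and Vondr\'ak~\cite{BV}. Upper bounds on the optimum in terms of an algorithm's marginal gains are used for individual size constraints by Ene and Nguyen~\cite{EN} and Spaeh et al.~\cite{SEN}, and for a knapsack constraint by Tang et al.~\cite{TWC} and Xiao et al.~\cite{Xiao}.

For a matroid constraint, Sakaue~\cite{Sakaue} proved the greedy ratio $\frac12$ in the monotone case, and Sun et al.~\cite{Sun} proved $\frac13$ in the non-monotone case. Niu, Liu, Zhou and Li~\cite[Theorem~2]{Niu} obtained both ratios, up to $\e$, with nearly linearly many queries. This is the theorem considered here. The non-monotone ratio has since been raised to $\sqrt2-1$ by Chen et al.~\cite{Chen}, with $O(n^2k)$ value queries, and to $0.48$ by Wang et al.~\cite{WWY}, with polynomially many; see also Aggarwal~\cite{Agg}. These results concern different, randomized algorithms and do not imply the theorem of~\cite{Niu}.

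The simplest earlier proof of that theorem known to us is Sakaue's exchange argument, as adapted in~\cite{Niu}. It first shows that some optimal solution is supported on a basis. A basis exchange lemma then builds a sequence of feasible solutions that contain the successive partial outputs, and the loss in each exchange is estimated. A further estimate is needed if the algorithm stops before reaching a basis. Our contributions are the following.
\begin{itemize}
\item We prove the theorem without the extension to a basis, the exchange lemma, the sequence of feasible solutions, or a separate argument for early termination. The observation is that the unconstrained argument already bounds $f$ everywhere by a constant plus a linear function of the support (Claim~\ref{upper}). The matroid then only has to control a sum of fixed weights (Claim~\ref{weight}).
\item The results for a total size constraint follow as in~\cite{Niu}. Since no exchanges are made, the same proof also applies to $m$-systems, such as intersections of $m$ matroids.
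\end{itemize}

The techniques behind both claims are known. Claim~\ref{upper} uses the coordinatewise interpolation of~\cite{WZ,ITY}, and its closest relatives are the bounds in~\cite[Lemma~A.2]{SEN} and~\cite[Lemma~5]{Xiao}. The latter charges every selected element for a possible conflict of labels. We charge only those in the optimal support, which lets us treat them together with the unselected optimal elements. Claim~\ref{weight} uses the classical comparison for the matroid greedy algorithm~\cite{Gale,Edmonds}. For $k=1$, the plan of combining two such bounds goes back to Fisher et al.~\cite{FNW}; see~\cite{CC} for a dual-fitting version.

Section~\ref{Pre} fixes the notation and proves the one property of $k$-submodular functions that we need. Section~\ref{Main} contains the algorithm, its analysis and the corollaries, and Section~\ref{Con} concludes. No proof below relies on a cited result.

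\section{Preliminaries}\label{Pre}

The \emph{support} of $\bx\in(k+1)^E$ is $\supp(\bx)=\{e:\bx(e)\ne0\}$. We write $\bx\preceq\bz$ if $\bz$ agrees with $\bx$ on $\supp(\bx)$, and $\one_e$ for the unit vector of $e$. For $e\notin\supp(\bx)$ and $i\in[k]$, the \emph{marginal gain} and the \emph{best gain} of $e$ are
\[
\Delta_{e,i}f(\bx)=f(\bx+i\one_e)-f(\bx),\qquad g_e(\bx)=\max_{i\in[k]}\Delta_{e,i}f(\bx).
\]
The function $f$ is \emph{monotone} if $\bx\preceq\bz$ implies $f(\bx)\le f(\bz)$.

Throughout, $f$ is $k$-submodular and $f(\boldsymbol0)=0$. In the non-monotone case we assume $k\ge2$, as the proof in~\cite{Niu} does implicitly.\footnote{The assumption is necessary. Let $k=1$, let all sets be independent, fix $a\in E$, and put $f(P)=2$ if $a\in P$ and $f(P)=|P|$ otherwise. This function is submodular. Algorithm~\ref{alg} returns $\{a\}$, of value $2$, whereas $f(E\setminus\{a\})=n-1$.} Put
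\[
c=0\ \text{ if $f$ is monotone},\qquad c=1\ \text{ otherwise}.
\]
The following lemma combines the familiar orthant submodularity and pairwise monotonicity~\cite{WZ}. We derive it directly from~\eqref{def}.

\begin{lemma}\label{gain}
If $\bx\preceq\bz$, $e\notin\supp(\bz)$ and $i\in[k]$, then
\[
-c\,g_e(\bx)\le\Delta_{e,i}f(\bz)\le g_e(\bx).
\]
In particular, $g_e(\bx)\ge0$ and $g_e(\bz)\le g_e(\bx)$.
\end{lemma}

\begin{proof}
The vectors $\bz$ and $\bx+i\one_e$ have join $\bz+i\one_e$ and meet $\bx$, so~\eqref{def} gives $\Delta_{e,i}f(\bz)\le\Delta_{e,i}f(\bx)\le g_e(\bx)$. The lower bound is clear if $f$ is monotone. Otherwise take a label $i'\ne i$. The vectors $\bz+i\one_e$ and $\bx+i'\one_e$ have join $\bz$ and meet $\bx$, so~\eqref{def} gives $\Delta_{e,i}f(\bz)\ge-\Delta_{e,i'}f(\bx)\ge-g_e(\bx)$.
\end{proof}

\begin{definition}\label{matroid}
A \emph{matroid} $(E,\mathcal F)$ is given by a family $\mathcal F\subseteq2^E$ of \emph{independent} sets such that
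\begin{enumerate}
\item[(a)] $\emptyset\in\mathcal F$;
\item[(b)] subsets of independent sets are independent;
\item[(c)] if $A,B\in\mathcal F$ and $|B|>|A|$, then $A\cup\{e\}\in\mathcal F$ for some $e\in B\setminus A$.
\end{enumerate}
Its \emph{rank} $r$ is the largest size of an independent set.
\end{definition}

The problem is to approximate
\[
OPT=\max\{f(\bx):\bx\in(k+1)^E,\ \supp(\bx)\in\mathcal F\}.
\]
Elements $e$ with $\{e\}\notin\mathcal F$ occur in no feasible solution and can be deleted with $n$ independence queries. We therefore assume that there are none, and that $E\ne\emptyset$. The elements that can be added to $\bx$ form the set
\[
F(\bx)=\{e\in E\setminus\supp(\bx):\supp(\bx)\cup\{e\}\in\mathcal F\}.
\]

\section{$k$-submodular Maximization under a Matroid Constraint}\label{Main}

\subsection{The decreasing-threshold algorithm}

Algorithm~\ref{alg} is the algorithm of Niu et al.~\cite{Niu}. Each pass selects the feasible elements whose best gain reaches the threshold $w$, and then lowers $w$. The pseudocode in~\cite{Niu} rebuilds $F(\bp)$ after each selection and exits once it is empty. We test $e\in F(\bp)$ only when $e$ is examined. This makes the same selections and costs at most one independence query per examined element, which is how the queries are counted in~\cite{Niu}.

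\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Decreasing thresholds under a matroid constraint~\cite{Niu}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Oracles for $f$ and $\mathcal F$, the rank $r$, and $\e\in(0,1)$.
\STATE $\bp\gets\boldsymbol0$, \ $d\gets\max_{e\in E}g_e(\boldsymbol0)$, \ $w\gets d$
\WHILE{$w>\frac{(1-\e)\e}{2r}d$}
\FOR{each $e\in E$, in any order}
\IF{$e\in F(\bp)$ and $g_e(\bp)\ge w$}
\STATE $\bp(e)\gets$ a label in $\argmax_{i\in[k]}\Delta_{e,i}f(\bp)$
\ENDIF
\ENDFOR
\STATE $w\gets(1-\e)w$
\ENDWHILE
\RETURN $\bp$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of the approximation ratio and the query complexity}

From now on $\bp$ is the output, which is feasible by construction. Number the ground set $e_1,\dots,e_n$ so that $e_1,\dots,e_t$ are the selected elements in order of selection. Let $\bp^j$ agree with $\bp$ on $e_1,\dots,e_j$ and be $0$ elsewhere, so that $\bp^j=\bp$ for $j\ge t$. Give every element $e_j$, selected or not, the \emph{weight}
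\[
y_j=g_{e_j}(\bp^{j-1})\ge0.
\]
Each selected element receives a best label, so $y_1+\dots+y_t=f(\bp)$.

\begin{claim}\label{upper}
Every $\bq\in(k+1)^E$, feasible or not, satisfies
\[
f(\bq)\le(1+c)f(\bp)+\sum_{e_j\in\supp(\bq)}y_j.
\]
\end{claim}

\begin{proof}
Overwrite $\bq$ with $\bp$: for $j=1,\dots,n$, first set coordinate $e_j$ to $0$, and then set it to $\bp(e_j)$. The vector $\bz$ between these two operations satisfies $\bp^{j-1}\preceq\bz$ and $\bz(e_j)=0$. By Lemma~\ref{gain}, the first operation lowers $f$ by at most $y_j$, and the second by at most $cy_j$. The first changes nothing unless $e_j\in\supp(\bq)$, and the second changes nothing unless $j\le t$. Hence
\[
f(\bq)-f(\bp)\le\sum_{e_j\in\supp(\bq)}y_j+c\sum_{j\le t}y_j=\sum_{e_j\in\supp(\bq)}y_j+cf(\bp).\qedhere
\]
\end{proof}

\begin{claim}\label{weight}
Every independent set $A$ satisfies
\[
\sum_{e_j\in A}y_j\le\frac{f(\bp)}{1-\e}+\frac{\e d}2.
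\]
\end{claim}

\begin{proof}
During the run, best gains never increase (Lemma~\ref{gain}), and the set of elements that can be added only shrinks (axiom~(b)). So an element that can still be added when the threshold is $w$ has best gain at most $w/(1-\e)$: either $w=d$, or its gain was too small in the previous pass. We have $w\le y_j$ when $e_j$ is selected, and $w/(1-\e)\le\e d/(2r)$ at termination. Thus every $e\in F(\bp^{j-1})$ satisfies
\begin{equation}\label{threshold}
g_e(\bp^{j-1})\le b_j:=\begin{cases}y_j/(1-\e),&j\le t,\\ \e d/(2r),&j>t.\end{cases}
\end{equation}

Sort $A$ by nonincreasing weight and fix $j\le|A|$. The first $j$ elements of $A$ form an independent set larger than $\supp(\bp^{j-1})$. By axiom~(c), one of them, say $e_l$, lies in $F(\bp^{j-1})$. Since $\supp(\bp^{j-1})$ is an initial segment of $e_1,\dots,e_n$ that omits $e_l$, we have $\bp^{j-1}\preceq\bp^{l-1}$. Lemma~\ref{gain} and~\eqref{threshold} give
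\[
y_l\le g_{e_l}(\bp^{j-1})\le b_j.
\]
So the $j$-th largest weight in $A$ is at most $b_j$. Summing over $j\le|A|\le r$ proves the claim.
\end{proof}

\begin{theorem}[Niu, Liu, Zhou and Li~\cite{Niu}]\label{main}
Under a matroid constraint, Algorithm~\ref{alg} returns a feasible $\bp$ with
\[
f(\bp)\ge\frac{1-\e}{2+c}\,OPT.
\]
In particular, its ratio is at least $\frac12-\e$ for monotone $f$, and at least $\frac13-\e$ for non-monotone $f$ with $k\ge2$. Its query complexity is $O(\frac{n(k\cdot EO+IO)}{\e}\log\frac r\e)$, where $EO$ and $IO$ are the costs of one value query and one independence query.
\end{theorem}

\begin{proof}
We have $d\le f(\bp)$, because for $d>0$ the first pass selects an element with gain $d$. Let $\bo$ be any optimal solution. Claim~\ref{upper} for $\bo$ and Claim~\ref{weight} for $\supp(\bo)$ give
\begin{equation}\label{final}
OPT\le\Bigl(1+c+\frac\e2+\frac1{1-\e}\Bigr)f(\bp)\le\frac{2+c}{1-\e}\,f(\bp),
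\end{equation}
since $1+c+\frac\e2\le\frac{1+c}{1-\e}$.

After $s$ passes the threshold is $(1-\e)^sd$, so there are at most $2+\frac1\e\ln\frac{2r}\e$ passes. With the current value of $f$ stored, each pass uses at most $nk$ value queries and $n$ independence queries. Computing $d$ takes another $nk$ value queries.
\end{proof}

\subsection{Two corollaries for total size constraints and $m$-systems}

The sets of size at most $B$ form a matroid of rank at most $B$, in which independence is tested by counting. Theorem~\ref{main} therefore contains both corollaries of~\cite{Niu}; the monotone one is due to Nie et al.~\cite{Nie}.

\begin{corollary}[\cite{Nie,Niu}]
Under the constraint $|\supp(\bp)|\le B$, Algorithm~\ref{alg} uses $O(\frac{nk}\e\log\frac B\e)$ value queries. Its ratio is at least $\frac12-\e$ for monotone $f$, and at least $\frac13-\e$ for non-monotone $f$ with $k\ge2$.
\end{corollary}

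Axiom~(c) was used only once, and it can be weakened. For a positive integer $m$, an \emph{$m$-system} satisfies (a) and (b), and for each $X\subseteq E$ the sizes of any two maximal independent subsets of $X$ are within a factor $m$. As before, $r$ is the largest size of an independent set. For $k=1$, the next bound is the classical one~\cite{FNW,BV}.

\begin{corollary}
Under an $m$-system constraint, Algorithm~\ref{alg} has ratio at least $\frac{1-\e}{m+1+c}$, with the query complexity of Theorem~\ref{main}.
\end{corollary}

\begin{proof}
The conclusion of axiom~(c) holds whenever $|B|>m|A|$, since $A$ is then not a maximal independent subset of $A\cup B$. The proof of Claim~\ref{weight} therefore bounds the $h$-th largest weight in an independent set by $b_j$ with $j=\lceil h/m\rceil$. Each $j$ arises at most $m$ times and there are at most $r$ terms, so the total weight is at most $\frac m{1-\e}f(\bp)+\frac{\e d}2$. Claim~\ref{upper} and the query count are unchanged, and we conclude as in~\eqref{final}.
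\end{proof}

\section{Conclusion}\label{Con}

In this paper, we derived the theorem of Niu, Liu, Zhou and Li from two inequalities for one set of weights. The first follows from $k$-submodularity and ignores the constraint. The second is the usual greedy comparison in a matroid. Keeping them apart removes the need to maintain a feasible comparison solution, and the monotone and non-monotone cases differ only in the constant $c$ of Lemma~\ref{gain}.

\begin{thebibliography}{99}

\bibitem{Agg} V. Aggarwal. Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049, 2026.

\bibitem{BV} A. Badanidiyuru, J. Vondr\'ak. Fast algorithms for maximizing submodular functions. In: Proceedings of SODA, 2014, pp. 1497--1514.

\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. SIAM Journal on Computing, 2015, 44(5): 1384--1402.

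\bibitem{CC} D. Chakrabarty, L. Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.

\bibitem{Chen} S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, W. Yang. Beyond $1/3$-approximation: random greedy for constrained $k$-submodular maximization. arXiv:2609.15677, 2026.

\bibitem{Edmonds} J. Edmonds. Matroids and the greedy algorithm. Mathematical Programming, 1971, 1: 127--136.

\bibitem{EN} A. Ene, H. Nguyen. Streaming algorithm for monotone $k$-submodular maximization with cardinality constraints. In: Proceedings of ICML, 2022, pp. 5944--5967.

\bibitem{FNW} M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study, 1978, 8: 73--87.

\bibitem{Gale} D. Gale. Optimal assignments in an ordered set: an application of matroid theory. Journal of Combinatorial Theory, 1968, 4: 176--180.

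\bibitem{HK} A. Huber, V. Kolmogorov. Towards minimizing $k$-submodular functions. In: Proceedings of ISCO, 2012, pp. 451--462.

\bibitem{ITY} S. Iwata, S. Tanigawa, Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In: Proceedings of SODA, 2016, pp. 404--413.

\bibitem{Nie} G. Nie, Y. Zhu, Y. Nadew, S. Basu, A. Pavan, C. Quinn. Size-constrained $k$-submodular maximization in near-linear time. In: Proceedings of UAI, 2023, pp. 1545--1554.

\bibitem{Niu} S. Niu, Q. Liu, Y. Zhou, M. Li. Fast algorithms for $k$-submodular maximization subject to a matroid constraint. arXiv:2307.13996, 2023.

\bibitem{OY} N. Ohsaka, Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. In: Proceedings of NIPS, 2015, pp. 694--702.

\bibitem{Sakaue} S. Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. Discrete Optimization, 2017, 23: 105--113.

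\bibitem{SEN} F. Spaeh, A. Ene, H. Nguyen. Online and streaming algorithms for constrained $k$-submodular maximization. arXiv:2305.16013, 2023. Also in: Proceedings of AAAI, 2025.

\bibitem{Sun} Y. Sun, Y. Liu, M. Li. Maximization of $k$-submodular function with a matroid constraint. In: Proceedings of TAMC, 2022, pp. 1--10.

\bibitem{TWC} Z. Tang, C. Wang, H. Chan. On maximizing a monotone $k$-submodular function under a knapsack constraint. Operations Research Letters, 2022, 50(1): 28--31.

\bibitem{WWY} Z. Wang, Y. Wang, W. Yang. An analytic $0.48$-approximation for non-monotone $k$-submodular maximization under a matroid constraint. arXiv:2610.20140, 2026.

\bibitem{WZ} J. Ward, S. \v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. ACM Transactions on Algorithms, 2016, 12(4): article 47.

\bibitem{Xiao} H. Xiao, Q. Liu, Y. Zhou, M. Li. Approximation algorithms for $k$-submodular maximization subject to a knapsack constraint. arXiv:2306.14520, 2023.

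\end{thebibliography}

\end{document}
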